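# A Short Proof of the Spectral Norm Bound for Localization Estimators of Tensor Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the spectral norm risk bound of Sun, Chen and Qiu (2026) for covariance localization on a lattice, and determines when that bound is true. The proof uses one tiling, one net and one scalar estimate. It covers every localization function for Gaussian data, and every localization function with bounded Lebesgue constants for sub-Gaussian data. For each remaining function, including banding, the sub-Gaussian bound is false as stated. Under the original assumptions it becomes true once the term $\log p$ is multiplied by an explicit logarithmic factor, which is sharp for banding. A short proof of the minimax lower bound is included.

*MSC2020:* Primary 62H12; secondary 62C20.

*Keywords:* Banding, covariance estimation, Lebesgue constant, localization, minimax rate, tensor data.

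## 1. Introduction

When variables outnumber observations, a covariance matrix can be estimated in spectral norm only under structural assumptions. For ordered variables whose covariances decay with distance, the standard methods are banding (Bickel and Levina, 2008), tapering (Cai, Zhang and Zhou, 2010) and block thresholding (Cai and Yuan, 2012).

Sun, Chen and Qiu (2026), abbreviated SCQ, extended banding and tapering to data on a $d$-order lattice. Their estimator $\mathcal L_h(S_n;k)$ weights the sample covariance by a localization function $h$ at scales $k=(k_1,\dots,k_d)$. In the notation of Sections 2 and 3, their main result (Theorem 1) asserts that for sub-Gaussian data

$$
\mathbb E\|\mathcal L_h(S_n;k)-\Sigma\|^2\le C\tau^2(k\circ c)+C\,\frac{V(k)+\log p}{n}. \tag{1.1}
$$

Their argument writes the estimator as a signed sum of multi-banding estimators and controls the weights by the Vitali variation of $h$. It then applies a random matrix theorem to the covariance and cross-covariance blocks of each summand.

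This study gives a direct proof of (1.1), contained in Section S1. The error matrix is tested against vectors supported on small boxes. Each test value is an average of independent quadratic forms, and one Fourier inversion bounds the moments of such a form. The proof needs no decomposition into banding estimators, no variation condition and no random matrix theorem.

**The theorem cannot be proved exactly as printed, because it is false in that generality.** We prove it for every $h$ for which it is true, and give a corrected bound for the others.

- For Gaussian data, (1.1) holds for every $h$.
- For sub-Gaussian data, (1.1) holds for a given $h$ if and only if the Lebesgue constants of $h$ are bounded. This includes tapering and excludes banding.
- Under exactly the assumptions of SCQ, (1.1) holds with $\log p$ multiplied by $\prod_\ell\log^2(2k_\ell)$. The order of this factor cannot be reduced.

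Their optimal scaling vector also needs a constant rescaling. The minimax rate that they announce is correct, and we prove it as well.

The rest of the paper is arranged as follows. Section 2 fixes notation and reviews earlier work. Section 3 describes the covariance class and the estimator, Section 4 states the results, and Section 5 concludes. Complete proofs are in the appended supplementary material.

## 2. Preliminaries

Let $\mathcal S=\prod_{\ell=1}^d\{1,\dots,p_\ell\}$, $\mathbf p=(p_1,\dots,p_d)$ and $p=\prod_\ell p_\ell$. Data vectors and matrices are indexed by the sites $s,t\in\mathcal S$. For $d$-vectors, absolute values, quotients, products $k\circ c$ and inequalities are taken coordinatewise, and $V(k)=\prod_\ell k_\ell$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. Unless stated otherwise, $C$ depends only on $d$ and on the constants $\epsilon,\rho$ introduced below.

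The observations $X_1,\dots,X_n$, $n\ge2$, are independent copies of a random vector $X\in\mathbb R^{\mathcal S}$ with covariance $\Sigma=[\sigma_{st}]$. The sample covariance is

$$
S_n=\frac1{n-1}\sum_{j=1}^n(X_j-\bar X)(X_j-\bar X)^{\mathrm T}.
$$

For $d=1$, Cai, Zhang and Zhou (2010) obtained the variance bound $(k+\log p)/n$ for linear tapering by writing the taper in terms of block-diagonal matrices. Al-Ghattas et al. (2024) extended that method to product tapers of Gaussian processes. For arbitrary weight matrices, the bounds of Levina and Vershynin (2012) and Chen, Gittens and Tropp (2012) carry multiplicative powers of $\log p$.

The closest earlier proof is that of Xiao and Bunea (2014), who treated banding for Gaussian data and $d=1$. They combined the block compression of Cai and Yuan (2012) with a net and a bound for Gaussian quadratic forms. We keep that outline, and our Gaussian case is a streamlined lattice version of their argument. Huang, Ing and Tsay (2026) treat banding and tapering for $d=1$ under an assumed concentration inequality for quadratic forms. Sub-Gaussianity alone does not supply such an inequality, and our Fourier step replaces it.

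The link between truncating a matrix and Lebesgue constants is classical (Bennett, 1977; Bhatia, 2000). Cai, Ren and Zhou (2013) showed that banding can be suboptimal for Toeplitz matrices because of its bias. The loss found here is in the variance, and to our knowledge it is new.

All statements about SCQ refer to the main text of their January 2026 version.

## 3. Methodology

### 3.1. Multi-bandable Covariance Class

The class $\mathcal U(d,\tau,\epsilon)$ of SCQ consists of the covariance matrices with $\|\Sigma\|\le\epsilon^{-1}$ and

$$
\max_t\sum_{s:\,|s-t|\not\le k}|\sigma_{st}|\le\tau(k)\qquad\text{for all }0\le k\le\mathbf p. \tag{3.1}
$$

We keep their numbering of the assumptions.

**Assumption 1.** The function $\tau$ is non-negative, bounded and non-increasing in each coordinate, and it tends to zero exactly when $\min_\ell k_\ell\to\infty$.

### 3.2. Localization Estimator

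For $f:\mathbb Z^d\to\mathbb R$ and a matrix $A=[a_{st}]$, write $A^f=[f(s-t)a_{st}]$. The localization estimator is

$$
\mathcal L_h(S_n;k)=S_n^{f_k},\qquad f_k(x)=h(|x|/k).
$$

**Assumption 2.** The function $h:[0,\infty)^d\to[0,1]$ is non-increasing in each coordinate and vanishes when some $z_\ell\ge1$. For some $c\in(0,1)^d$ it equals $1$ on $\{z\le c\}$.

We take $k\ge1$, since $0<k_\ell<1$ gives the same estimator as $k_\ell=1$. We also take $k\circ c\le\mathbf p$, so that (1.1) is defined.

The quasi-volume of a function on a box is the alternating sum of its values at the $2^d$ vertices. The Vitali variation $\mathrm{ViV}(h)$ is the supremum, over grid partitions of $[0,1]^d$, of the sum of the absolute quasi-volumes of $h$ on the cells.

**Assumption 3.** $\mathrm{ViV}(h)<\infty$.

A different quantity decides whether (1.1) holds. For finitely supported $f$, put

$$
\hat f(\theta)=\sum_x f(x)e^{-2\pi\mathrm i\theta\cdot x},\qquad
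\Lambda(f)=\int_{[0,1]^d}|\hat f(\theta)|\,d\theta .
$$

We call $\Lambda(f)$ the *Lebesgue constant* of $f$, and set $\Lambda_h=\sup_{k\ge1}\Lambda(f_k)$. For a finite complex measure $\nu$ on $\mathbb R^d$,

$$
f(x)=\int e^{2\pi\mathrm i\omega\cdot x}\,\nu(d\omega)\ \text{ on }\mathbb Z^d
\quad\Longrightarrow\quad \Lambda(f)\le|\nu|(\mathbb R^d). \tag{3.2}
$$

Indeed, the image of $\nu$ modulo $\mathbb Z^d$ has the same Fourier coefficients as $\hat f(\theta)\,d\theta$, so the two measures coincide. In particular, $\Lambda_h<\infty$ whenever $h(|z|)$ is the Fourier transform of a finite measure.

The triangle $(1-|z|)_+$ is the Fourier transform of a probability density, and the linear taper is $2(1-|z|)_+-(1-2|z|)_+$. Hence the product taper has $\Lambda_h\le3^d$.

For the banding function $h(z)=\prod_\ell\mathbb I\{z_\ell<1\}$, the transform $\hat f_k$ is a product of Dirichlet kernels. The Dirichlet kernel of order $j$ has $L^1$ norm $4\pi^{-2}\log j+O(1)$ (Zygmund, 2002, Chapter II, §12). So for banding

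$$
\Lambda(f_k)\asymp L(k),\qquad\text{where } L(k)=\prod_{\ell=1}^d\log(2k_\ell). \tag{3.3}
$$

Both functions satisfy Assumptions 2 and 3.

## 4. Theoretical Results

**Assumption 4.** For some $\rho>0$, all unit vectors $v$ and all $y>0$,
$$\mathbb P\{|v^{\mathrm T}(X-\mathbb EX)|>y\}\le e^{-\rho y^2/2}.$$

All our upper bounds come from the following lemma.

**Lemma 1.** *Suppose Assumption 4 holds and $\|\Sigma\|\le\epsilon^{-1}$. Let $f$ vanish unless $|x-a|\le m$, where $a\in\mathbb Z^d$ and $m$ is a vector of positive integers. With $r=\{V(m)+\log p\}/n$,*

$$
\mathbb E\|(S_n-\Sigma)^f\|^2\le CK^2(r+r^2),
$$

*where $K=\Lambda(f)$. If $X$ is Gaussian, one may take $K=\max|f|$.*

**Theorem 1.** *Suppose Assumptions 2 and 4 hold, $\Sigma\in\mathcal U(d,\tau,\epsilon)$, $\log p\le n$ and $V(k)\le n$. Let $R(k)=\mathbb E\|\mathcal L_h(S_n;k)-\Sigma\|^2$.*

*(i) For every $h$,*
$$
R(k)\le2\tau^2(k\circ c)+C\Lambda(f_k)^2\,\frac{V(k)+\log p}{n}.
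$$
*In particular, (1.1) holds if $\Lambda_h<\infty$, with a constant depending also on $\Lambda_h$.*

*(ii) If $X$ is Gaussian, (1.1) holds for every $h$.*

*(iii) Under Assumption 3,*
$$
R(k)\le2\tau^2(k\circ c)+C\,\mathrm{ViV}(h)^2\,\frac{V(k)+L(k)^2\log p}{n}.
$$

To optimize these bounds, define

$$
\varepsilon_{n,\mathbf p}=\inf_{1\le k\le\mathbf p}\{\tau^2(k)+V(k)/n\},
$$

and let $k^*$ attain the infimum up to a factor of two. Under Assumption 1, $\varepsilon_{n,\mathbf p}\to0$ as $n$ and all $p_\ell$ diverge. The choice $k=k^*/c$ has $k\circ c=k^*$ and $V(k)=V(k^*)/V(c)$, which is eventually at most $n$. Wherever (1.1) holds, it therefore gives the second assertion of the theorem of SCQ:

$$
R(k^*/c)\le C\varepsilon_{n,\mathbf p}+C\,\frac{\log p}{n}. \tag{4.1}
$$

Here $C$ also depends on $h$.

Part (iii) uses no assumption beyond those of SCQ. It gives (1.1) for all their localization functions whenever $L(k)^2\log p=O\{V(k)\}$. This holds, for example, when $V(k)$ and $p$ grow as powers of $n$. The next theorem shows that some restriction is unavoidable.

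**Theorem 2.** *Suppose Assumption 2 holds. Let $m=\lceil k\rceil$ and $b=\prod_\ell\lfloor p_\ell/(3m_\ell)\rfloor$, and suppose $64\le b\le e^n$. There is a distribution with $\Sigma=I$, satisfying Assumption 4 with $\rho=1/2$, for which*

$$
R(k)\ge\frac{\Lambda(f_k)^2}{180\cdot3^d}\,\frac{\log b}{n}. \tag{4.2}
$$

*Suppose further that $\Lambda_h=\infty$, and fix any $\tau$ on $[0,\infty)^d$ satisfying Assumption 1. Then no constant $C$ makes (1.1) true along all sequences with $\log p=o(n)$ and $V(k)=o(n)$.*

Rescaling $X$ accommodates any other values of $\rho$ and $\epsilon$. Theorems 1(i) and 2 together show that $\Lambda_h<\infty$ is necessary and sufficient for (1.1).

By (3.3), Theorem 2 applies to banding. It shows that the factor $L(k)^2$ in Theorem 1(iii) has the right order. Since the bias vanishes at $\Sigma=I$, it also disproves Lemma 2 of SCQ. The reason is that the off-diagonal blocks of a banded matrix are triangular truncations of cross-covariance matrices, and such truncation can increase the spectral norm by an unbounded factor.

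**Example (Polynomial decay).** Take $d=1$, $\tau(k)=\min(1,1/k)$, the optimal width $k\asymp n^{1/3}$, and $\log p\asymp n^{1/2}$. The right side of (1.1) has order $n^{-1/2}$. By Theorems 1(iii) and 2, the worst-case sub-Gaussian risk of banding has order $n^{-1/2}\log^2n$.

**Example (Exponential decay).** Take $d=1$, $\tau(k)=2^{-k}$, $p=n$, $c=1/2$ and $k=2\log_2n$. The right side of (1.1) has order $n^{-1}\log n$. The worst-case risk of banding has order $n^{-1}\log n\,(\log\log n)^2$. So the failure also occurs in moderate dimension.

**Remark.** SCQ state (4.1) at the minimizer $k^*$ itself. That version follows from (1.1) if $\tau(k^*\circ c)\le C\tau(k^*)$, but it can fail otherwise, even for Gaussian data.

Take the linear taper with $d=1$, $p=n$, $\epsilon=1/2$ and $\tau(k)=2^{-k}$. The minimizer is $k^*=\frac12\log_2n+O(1)$, and the claimed rate is $n^{-1}\log n$. For $j=\lceil3k^*/4\rceil$, the matrix
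$$I+2^{-j}(e_1e_{1+j}^{\mathrm T}+e_{1+j}e_1^{\mathrm T})$$
belongs to the class. The estimate of its $(1,1+j)$ entry has absolute bias at least $2^{-j-1}$. Hence $R(k^*)\ge C^{-1}n^{-3/4}$.

We finally show that the rate (4.1) is optimal.

**Theorem 3.** *Let $\tau(k)=\sum_\ell\tau_\ell(k_\ell)$, where each $\tau_\ell$ is non-increasing and $\tau_\ell(p_\ell)=0$. If $\varepsilon_{n,\mathbf p}\le1$ and $\log p\le n$, then for Gaussian data*

$$
\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal U(d,\tau,\epsilon)}\mathbb E\|\hat\Sigma-\Sigma\|^2\ge C^{-1}\Big(\varepsilon_{n,\mathbf p}+\frac{\log p}{n}\Big).
$$

Theorem 3 of SCQ is the case where $\tau_\ell(x)$ is a multiple of $\max(1,x)^{-\alpha_\ell}\mathbb I\{x<p_\ell\}$. Their lower bounds on the $p_\ell$ are not needed. Thus their minimax rate is attained by every localization function for Gaussian data, and by every one with $\Lambda_h<\infty$ for sub-Gaussian data.

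## 5. Conclusion

The spectral norm analysis of localization reduces to the moments of one scalar quadratic form. For Gaussian data these moments are controlled by the largest weight, and for sub-Gaussian data by the Lebesgue constant of the weights. This gives a short proof of the bound of SCQ for every localization function for which it is true, and a sharp correction for banding. Their Frobenius norm results are not addressed here.

## Supplementary Material

### S1. Proofs of Lemma 1 and Theorem 1(i)–(ii)

**Proof of Lemma 1.** We first remove the sample mean by the device of Hoeffding (1963). Put $N=\lfloor n/2\rfloor$ and $Y_j=(X_{2j-1}-X_{2j})/\sqrt2$. Then $S_n$ is the average of $\tilde S=N^{-1}\sum_{j\le N}Y_jY_j^{\mathrm T}$ over all permutations of the sample. By convexity it suffices to bound $\mathbb E\|D\|^2$, where $D=(\tilde S-\Sigma)^f$.

The $Y_j$ are independent copies of a centered vector $Y$ with covariance $\Sigma$, which is Gaussian if $X$ is. Assumption 4, applied to real and imaginary parts, gives

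$$
\|z^{\mathrm T}Y\|_q\le C\sqrt q\qquad\text{for all complex unit vectors } z\text{ and all }q\ge1. \tag{S1}
$$

*Step 1: local test vectors.* Tile $\mathbb Z^d$ by boxes $B$ with $m_\ell$ sites in direction $\ell$. Let $B^+$ be the union of $B$ and its $3^d-1$ neighbors, translated by $a$. A column of $D$ indexed by a site of $B$ is supported in $B^+$, and each site lies in $3^d$ of the sets $B^+$. For unit vectors $u,v$, the Cauchy–Schwarz inequality gives

$$
|u^{\mathrm T}Dv|\le\sum_B\|D_{B^+,B}\|\,\|u_{B^+}\|\,\|v_B\|\le3^{d/2}\max_B\|D_{B^+,B}\|.
$$

The unit sphere of $\mathbb R^j$ has a $1/4$-net with at most $9^j$ points, and the norm of a matrix is at most twice the maximum of its bilinear form over two such nets (Vershynin, 2018, Sections 4.2 and 4.4). At most $p$ tiles meet $\mathcal S$. So there is a deterministic set $\mathcal N$ of pairs of unit vectors with

$$
\|D\|\le C\max_{(u,v)\in\mathcal N}|u^{\mathrm T}Dv|,\qquad|\mathcal N|\le p\,9^{(3^d+1)V(m)}. \tag{S2}
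$$

*Step 2: one quadratic form.* Fix unit vectors $u,v$ and let $A=(uv^{\mathrm T})^f$. Then $u^{\mathrm T}Dv$ is the average of $N$ independent copies of $Q=Y^{\mathrm T}AY-\mathbb EY^{\mathrm T}AY$. We claim that, with $\kappa=CK$,

$$
\mathbb Ee^{\zeta Q}\le e^{\kappa^2\zeta^2}\qquad\text{for }|\zeta|\le1/\kappa. \tag{S3}
$$

Fourier inversion of $f$ gives

$$
Y^{\mathrm T}AY=\int_{[0,1]^d}\hat f(\theta)\Big(\sum_su_se^{2\pi\mathrm i\theta\cdot s}Y_s\Big)\Big(\sum_tv_te^{-2\pi\mathrm i\theta\cdot t}Y_t\Big)\,d\theta .
$$

Each bracket has the form $z^{\mathrm T}Y$ with $\|z\|=1$. By Minkowski's inequality, Cauchy–Schwarz and (S1), $\|Q\|_q\le C\Lambda(f)q$. Expanding the exponential and using $\mathbb EQ=0$ and $q!\ge(q/e)^q$ proves (S3) with $K=\Lambda(f)$.

If $Y$ is Gaussian, $Q$ is distributed as $\sum_j\lambda_j(g_j^2-1)$. Here the $g_j$ are independent standard normal variables, and the $\lambda_j$ are the eigenvalues of the symmetric part of $\Sigma^{1/2}A\Sigma^{1/2}$. Thus
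$$\Big(\sum_j\lambda_j^2\Big)^{1/2}\le\|\Sigma\|\,\|A\|_F\le\epsilon^{-1}\max|f|.$$
Since $\mathbb Ee^{\zeta(g_j^2-1)}\le e^{2\zeta^2}$ for $|\zeta|\le1/4$, (S3) holds with $K=\max|f|$.

*Step 3: union bound.* For $y>0$, Chernoff's bound with $|\zeta|=\kappa^{-1}\min(1,\sqrt{y/N})$ gives

$$
\mathbb P\big\{|u^{\mathrm T}Dv|>2\kappa\big(\sqrt{y/N}+y/N\big)\big\}\le2e^{-y}.
$$

Take $y=\log(2|\mathcal N|)+y'$, sum over $\mathcal N$, and integrate the resulting tail bound $e^{-y'}$ over $y'>0$. Since $\log(2|\mathcal N|)/N\le Cr$, (S2) yields $\mathbb E\|D\|^2\le CK^2(r+r^2)$. ∎

**Proof of Theorem 1(i)–(ii).** Write

$$
\mathcal L_h(S_n;k)-\Sigma=(S_n-\Sigma)^{f_k}+(\Sigma^{f_k}-\Sigma).
$$

The last matrix is symmetric. Its entries vanish when $|s-t|\le k\circ c$ and are otherwise at most $|\sigma_{st}|$ in absolute value. Its norm is at most its largest absolute column sum, which is at most $\tau(k\circ c)$ by (3.1). Hence

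$$
R(k)\le2\tau^2(k\circ c)+2\,\mathbb E\|(S_n-\Sigma)^{f_k}\|^2. \tag{S4}
$$

Apply Lemma 1 with $a=0$ and $m=\lceil k\rceil$, noting that $V(m)\le2^dV(k)$, $r\le2^d+1$ and $\max|f_k|=1$. ∎

### S2. Proof of Theorem 1(iii)

We expand $f_k$ in the classical Faber–Schauder basis and apply Lemma 1 at each scale. Let $m_\ell$ be the least power of two with $m_\ell\ge k_\ell$, and put

$$
\mathcal W=\prod_\ell\{1,2,4,\dots,m_\ell\},\qquad T_w(x)=\prod_\ell(1-|x_\ell|/w_\ell)_+ .
$$

**Lemma S1.** *On $\mathbb Z^d$ there is a finite expansion $f_k=\sum_{w\in\mathcal W}\sum_{a\in\mathbb Z^d}\beta_{w,a}T_w(\cdot-a)$ with $\sum_a|\beta_{w,a}|\le\mathrm{ViV}(h)$ for each $w$.*

**Proof.** In one dimension, let $g$ vanish for $|x|\ge m$, and let $I_wg$ be its piecewise linear interpolant on the grid $-m+w\mathbb Z$. Then $I_1g=g$ on $\mathbb Z$ and $I_{2m}g=0$. Comparing values at the nodes gives

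$$
I_wg-I_{2w}g=\sum_{a\in-m+w+2w\mathbb Z}\frac{\{g(a)-g(a-w)\}-\{g(a+w)-g(a)\}}2\,T_w(\cdot-a).
$$

Summing over $w=1,2,4,\dots,m$ expands $g$. For fixed $w$, the increment over each grid cell occurs in exactly one coefficient.

Apply this in each coordinate of $f_k(x)=h(|x|/k)$, regarded as a function on $\mathbb R^d$. Then $\beta_{w,a}$ is $2^{-d}$ times a signed sum of the quasi-volumes of $f_k$ on the $2^d$ grid cells with vertex $a$. For fixed $w$, each cell again occurs once.

Cutting the cells along the hyperplanes $x_\ell=\pm k_\ell$ cannot decrease the sum of the absolute quasi-volumes, because quasi-volume is additive. Cells outside $\{|x|\le k\}$ then contribute zero. The coordinate hyperplanes already belong to the grid, and each of the $2^d$ orthants contributes at most $\mathrm{ViV}(h)$. ∎

The transform $\hat T_w$ is a product of Fejér kernels and is therefore non-negative. Hence $\Lambda(T_w(\cdot-a))=T_w(0)=1$. Also $V(w)\le2^dV(k)\le2^dn$. By Minkowski's inequality and Lemmas 1 and S1,

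$$
\big\{\mathbb E\|(S_n-\Sigma)^{f_k}\|^2\big\}^{1/2}
\le\frac{C\,\mathrm{ViV}(h)}{\sqrt n}\sum_{w\in\mathcal W}\big\{\sqrt{V(w)}+\sqrt{\log p}\big\}.
$$

Summing geometric series gives $\sum_w\sqrt{V(w)}\le C\sqrt{V(k)}$, and $|\mathcal W|\le CL(k)$. Substitution in (S4) completes the proof. ∎

### S3. Proof of Theorem 2

Write $f=f_k$. Since $f$ is real and even, so are $\hat f$ and

$$
\gamma(x)=\int_{[0,1]^d}e^{2\pi\mathrm i\theta\cdot x}\operatorname{sgn}\hat f(\theta)\,d\theta .
$$

On a box with $3m_\ell$ sites in direction $\ell$, define the symmetric matrix $\Gamma=[\gamma(s-t)]$. Parseval's identity gives

$$
|v^{\mathrm T}\Gamma v|\le\int_{[0,1]^d}\Big|\sum_sv_se^{2\pi\mathrm i\theta\cdot s}\Big|^2d\theta=\|v\|^2,
$$

so $\|\Gamma\|\le1$. Every row of $\Gamma^f$ indexed by the central box of $V(m)$ sites has sum $\sum_xf(x)\gamma(x)=\Lambda(f)$. Applying $\Gamma^f$ to the vector of $3^dV(m)$ ones shows that

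$$
\|\Gamma^f\|\ge3^{-d/2}\Lambda(f). \tag{S5}
$$

Place copies $\Gamma_1,\dots,\Gamma_b$ of $\Gamma$ on $b$ disjoint boxes in $\mathcal S$, and extend them by zero. Draw independent uniform signs $\xi_1,\dots,\xi_b$ and, given these, draw

$$
X\sim N\Big(0,\ I+\sum_{j=1}^b\xi_j\Gamma_j\Big).
$$

The conditional covariance lies between $0$ and $2I$. Hence $\mathbb P(|v^{\mathrm T}X|>y)\le e^{-y^2/4}$ for unit $v$, which is Assumption 4 with $\rho=1/2$. Averaging over the signs gives $\Sigma=I$.

Each observation has its own signs. Let $\bar\xi_j$ be the average of the $n$ signs attached to box $j$. Given all the signs, the observations are independent and centered, so the conditional mean of $S_n$ is $I+\sum_j\bar\xi_j\Gamma_j$. Since $I^f=I$, Jensen's inequality and (S5) give

$$
R(k)\ge\mathbb E\Big\|\sum_j\bar\xi_j\Gamma_j^f\Big\|^2\ge3^{-d}\Lambda(f)^2\,\mathbb E\max_j\bar\xi_j^2. \tag{S6}
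$$

To bound the last expectation, put $\lambda=\sqrt{(\log b)/n}\le1$ and $Z=e^{n\lambda\bar\xi_1}$. The Paley–Zygmund inequality gives

$$
\mathbb P\big(Z\ge\tfrac12\mathbb EZ\big)\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}=\frac{(1+\tanh^2\lambda)^{-n}}4\ge\frac1{4b}.
$$

On this event $n\lambda\bar\xi_1\ge n\log\cosh\lambda-\log2\ge n\lambda^2/6$, because $\log\cosh\lambda\ge\lambda^2/3$ and $b\ge64$. By independence, $\max_j\bar\xi_j\ge\lambda/6$ with probability at least $1-e^{-1/4}>1/5$. Thus $\mathbb E\max_j\bar\xi_j^2\ge\lambda^2/180$, and (4.2) follows from (S6).

Now suppose $\Lambda_h=\infty$. For a positive integer $M$ we have $f_k(x)=f_{Mk}(Mx)$, so Fourier inversion and (3.2) give $\Lambda(f_k)\le\Lambda(f_{Mk})$. We can therefore choose a sequence of vectors $k$ with both $\Lambda(f_k)\to\infty$ and $\min_\ell k_\ell\to\infty$.

Along this sequence, $\eta=\tau^2(k\circ c)+1/V(k)\to0$. For each $k$, choose $n\ge V(m)/\eta$ and $p_\ell=3m_\ell\lceil e^{\eta n}\rceil$. Then $\log b\asymp\log p\asymp\eta n=o(n)$ and $V(k)\le\eta n=o(n)$. The right side of (1.1) is $O(\eta)$, whereas (4.2) gives $R(k)\ge C^{-1}\Lambda(f_k)^2\eta$. ∎

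### S4. Proof of Theorem 3

We use the standard rank-one mixture argument, as in Berthet and Rigollet (2013) and Cai and Ma (2013). Assume $\epsilon\le1/2$; otherwise multiply all covariance matrices below by $1/(2\epsilon)$.

For $0\le\lambda\le1/2$ and a unit vector $v$, let $P_v$ be the law of a sample from $N(0,I+\lambda vv^{\mathrm T})$. Let $P_0$ correspond to $N(0,I)$. Let $\bar P$ be the mixture of the $P_v$ under a prior, and let $v,v'$ be independent draws from that prior. A Gaussian integration gives

$$
1+\chi^2(\bar P,P_0)=\mathbb E\{1-\lambda^2(v^{\mathrm T}v')^2\}^{-n/2}\le\mathbb E\exp\{n\lambda^2(v^{\mathrm T}v')^2\}. \tag{S7}
$$

If (S7) is at most $2$, the total variation distance between $\bar P$ and $P_0$ is at most $1/2$. The two error probabilities of the test $\mathbb I\{\|\hat\Sigma-I\|\ge\lambda/2\}$ then sum to at least $1/2$. So every estimator has risk at least $\lambda^2/16$ under $P_0$ or under some $P_v$. We apply this with two priors.

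First let $\lambda^2=(\log p)/(4n)$, and let $v$ be a uniformly chosen coordinate vector. The covariance matrices are diagonal and belong to the class, and (S7) is at most $1+p^{-3/4}\le2$.

Next let $\lambda=\varepsilon_{n,\mathbf p}^{1/2}/(2d)$, and let $m_\ell\le p_\ell$ be the least positive integer with $\tau_\ell(m_\ell)\le\lambda$. Then $\tau^2(m)\le\varepsilon_{n,\mathbf p}/4$, so the definition of $\varepsilon_{n,\mathbf p}$ forces $V(m)/n\ge3\lambda^2$. Let $v$ have independent uniform entries $\pm V(m)^{-1/2}$ on $\prod_\ell\{1,\dots,m_\ell\}$ and vanish elsewhere.

These covariance matrices also belong to the class. The sum in (3.1) is always at most $\lambda$, and it vanishes unless $k_\ell<m_\ell-1$ for some $\ell$. In that case $\tau(k)\ge\tau_\ell(m_\ell-1)>\lambda$.

Finally, $\sqrt{V(m)}\,v^{\mathrm T}v'$ is a normalized sum of independent signs, so its even moments are at most those of a standard normal variable $g$. Hence (S7) is at most $\mathbb Ee^{g^2/3}=\sqrt3<2$. Combining the two lower bounds proves the theorem. ∎

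## References

Al-Ghattas, O., Chen, J., Sanz-Alonso, D. and Waniorek, N. (2024). Optimal estimation of structured covariance operators. arXiv:2408.02109.

Bennett, G. (1977). Schur multipliers. *Duke Math. J.* **44** 603–639.

Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Ann. Statist.* **41** 1780–1815.

Bhatia, R. (2000). Pinching, trimming, truncating, and averaging of matrices. *Amer. Math. Monthly* **107** 602–608.

Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* **36** 199–227.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19** 2359–2388.

Cai, T. T., Ren, Z. and Zhou, H. H. (2013). Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probab. Theory Related Fields* **156** 101–143.

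Cai, T. T. and Yuan, M. (2012). Adaptive covariance matrix estimation through block thresholding. *Ann. Statist.* **40** 2014–2042.

Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* **38** 2118–2144.

Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: An analysis using matrix concentration inequalities. *Inf. Inference* **1** 2–20.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Huang, H.-H., Ing, C.-K. and Tsay, R. S. (2026). Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm. arXiv:2612.19313.

Levina, E. and Vershynin, R. (2012). Partial estimation of covariance matrices. *Probab. Theory Related Fields* **153** 405–419.

Sun, H.-X., Chen, S. X. and Qiu, Y. (2026). Localization estimator for high dimensional tensor covariance matrices. arXiv:2601.06989, version of January 2026.

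Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge Univ. Press.

Xiao, L. and Bunea, F. (2014). On the theoretic and practical merits of the banding estimator for large covariance matrices. arXiv:1402.0844.

Zygmund, A. (2002). *Trigonometric Series*, Vol. I, 3rd ed. Cambridge Univ. Press.
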